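# From One Record to All: The Reconstruction Capacity of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A malicious server can design a model whose gradients encode the training data. Formal analyses of this threat usually consider one record, either alone in its batch or surrounded by records that the adversary already knows. A server that attacks from scratch faces a harder task. Many unknown records are added together, and it is not told which ones were sampled.

We determine how much such a server can extract. Consider DP-SGD with $P$ parameters, expected batch size $B$, noise multiplier $\sigma$ and a small sampling rate $q$. Over all architectures, priors and adaptive strategies, the largest possible leakage per step is, to first order,
$$\max_{0\le k\le B}\Big\{\frac P2\log\Big(1+\frac{k}{P\sigma^2}\Big)-k\log\frac1q\Big\}$$
nats. A non-adaptive attack attains this rate.

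The formula has a phase transition at $\sigma^2=1/(2\log(1/q))$, and it stops growing once the dataset is large enough. At conventional noise levels, above the transition, we show that DP-SGD leaks only a constant number of nats per parameter per *epoch*, whatever the size of the dataset.

## I. Introduction

Gradients can reveal the data on which they were computed, especially when an attacker chooses the model [3, 4]. Differentially private stochastic gradient descent (DP-SGD) [2] is the standard defence. Its noise costs accuracy, so one would like to know how much noise is needed to prevent reconstruction.

Most guarantees concern an *informed* adversary, who knows every record except the target. Riess et al. [1] argue for a *from-scratch* adversary, who controls the architecture but holds none of the data. They analyse a linear attack on a batch of size one. They leave open the effects of larger batches, of learned priors, and of having to match observations from different iterations to the same record.

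These questions are linked. Records in a batch compete for the same gradient coordinates, and secret sampling hides which record produced which signal. The server can respond by silencing some records, by encoding identities in the gradients, or by using earlier outputs to make the records cooperate. A guarantee must cover all of these strategies.

Our contributions are the following.

- We determine the *reconstruction capacity* of DP-SGD, the maximal leakage per step, to first order below a critical noise level (Theorem IV.1). The result is uniform in the size of the dataset. Matching costs $\log(1/q)$ nats per contributing record, and adaptivity brings no first-order gain.
- For noise multipliers bounded away from zero, we determine the capacity up to constant factors. For fixed noise and $B\ll P$ we also obtain the leading constant (Theorem IV.3).
- We derive reconstruction bounds for arbitrary priors, together with attacks that match them for high-dimensional Gaussian records (Section IV-C).

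Section II reviews earlier work and Section III defines the attack model. Section IV states the results, Section V compares them with informed-adversary bounds, and Section VI discusses their limits. Proofs are in the Appendix.

## II. Background

### A. Related work

Balle et al. [5] introduced reconstruction robustness against informed adversaries, and Hayes et al. [6] sharpened it for DP-SGD. Cairney-Leeming et al. [8] locate, up to constants, the privacy budget at which an informed adversary can reconstruct one record.

The closest guarantee is that of Bourne and Allison [7]. They bound the leakage per record and per step by
$$\mathsf K=D\big((1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)\,\big\|\,\mathcal N(0,\sigma^2)\big)$$
and convert this into a distortion bound. Their bound does not depend on the number of parameters. Tan et al. [9] bound each round of federated learning by the capacity of a Gaussian channel. Blanc [10] shows that subsampling limits the information revealed by queries with few possible answers. None of these works gives matching upper and lower bounds for a batch of unknown records.

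In communication terms, our model is a Gaussian multiple-access channel with feedback and hidden user activity. When all users are active, feedback increases the capacity [11, 12].

Chen, Chen and Guo [13] obtain a formula of the same shape as ours for many-access channels: a Gaussian capacity minus an identification cost. Their model has no feedback, activity is fixed throughout a codeword, and the receiver is *required* to identify the active users. Our adversary has feedback and need never identify a batch. The main difficulty is to prove that it pays the identification cost anyway.

### B. DP-SGD

There are $n$ records. At each step, each record enters the batch independently with probability $q$. The per-record gradients are clipped and summed, and Gaussian noise is added. We normalise the clipping norm to one and write
$$B=qn,\qquad \ell=\log(1/q).$$
Logarithms are natural. The letter $c$ denotes positive absolute constants that may change from line to line, and $q_0$ is a sufficiently small absolute constant.

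## III. From-Scratch Attacks on a Whole Dataset

### A. Threat model

The records $X_1,\dots,X_n$ are independent. Their distributions are arbitrary and known to the adversary. Before step $t$, the adversary uses all earlier outputs to choose measurable maps $g_{t,j}$ from the data domain to the unit ball of $\mathbb R^P$. It then observes
$$Y_t=\sum_{j\in b_t}g_{t,j}(X_j)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_P).$$
The batch $b_t$ stays secret. We condition throughout on any private randomness of the adversary.

This covers every architecture and per-record loss with $P$ trainable parameters. Conversely, any map $g$ is the gradient of the loss $\langle\theta,g(x)\rangle$. Our upper bounds allow the map to depend on the index $j$. Our attacks use one map for all records.

### B. Reconstruction capacity

**Definition III.1.** The *reconstruction capacity* is
$$\mathsf C=\sup\ \frac1T\, I(X_1,\dots,X_n;\,Y_1,\dots,Y_T),$$
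where the supremum is over all $T$, priors and adaptive attacks. Let $\mathsf C_0$ be the same supremum restricted to $T=1$, identically distributed records and a common gradient map.

Clearly $\mathsf C_0\le\mathsf C$. Section IV-C shows that $\mathsf C$ limits every reconstruction attack, and that a non-adaptive attack reconstructs at any rate below $\mathsf C_0$.

## IV. Bounding the Success of Every Attack

### A. The capacity formula

Define
$$F(k)=\frac P2\log\Big(1+\frac k{P\sigma^2}\Big)-k\ell,\qquad \mathsf L=\max_{0\le k\le B}F(k),$$
$$\sigma_c^2=\frac1{2\ell},\qquad B_*=\min\{B,P/\ell\}.$$
The maximum is attained at $k_*=\min\{B,\,P(\sigma_c^2-\sigma^2)_+\}$.

**Theorem IV.1.** For $q\le q_0$ and all $n,P,\sigma$,
$$\mathsf C\le \mathsf L+c\,\ell^{-1/13}(\mathsf L+B_*\ell).\tag{1}$$
As $q\to0$ and $B_*\to\infty$, uniformly in the remaining parameters,
$$\mathsf C_0\ge(1-o(1))\,\mathsf L-o(B_*\ell).\tag{2}$$
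If in addition $\sigma\le(1-\epsilon)\sigma_c$ for a fixed $\epsilon>0$, then both $\mathsf C$ and $\mathsf C_0$ equal $(1+o(1))\mathsf L$.

*Proof.* See Appendices E and F.

The optimal attack lets about $k_*$ records contribute to each step and gives all others a zero gradient. It admits records until the output variance per coordinate reaches $\sigma_c^2$ or the batch is exhausted. Beyond that variance, identifying one more record costs more than the record can convey.

Two simpler bounds hold without any limit.

**Proposition IV.2.** For every $q$ and every $s\in(0,1)$,
$$\mathsf C\le\frac{P}{2(1-s)}\log\Big(1+\Big(1+\frac qs\Big)\frac B{P\sigma^2}\Big).\tag{3}$$
For $q\le1/2$ and every $n$,
$$\mathsf C\le\frac{P}{(1-q)^2}\Big(\frac12\log(1+\sigma^{-2})+c\Big).\tag{4}$$

*Proof.* See Appendices A and B.

### B. Conventional noise levels

Above $\sigma_c$ we have $\mathsf L=0$, and the leakage is of smaller order.

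**Theorem IV.3.** For $q\le1/4$,
$$\frac{qB}{2(\sigma^2+q+B/P)}\le\mathsf C_0\le\mathsf C\le\min\big\{n\mathsf K,\ c\,e^{3/\sigma^2}qP\big\}.\tag{5}$$
Hence, for $\sigma\ge\sigma_0>0$, both capacities are of order $q\min\{B/\sigma^2,P\}$, with constants depending only on $\sigma_0$. If $\sigma$ is fixed, $P\to\infty$ and $B/P\to0$, both equal $(1+o(1))n\mathsf K$.

*Proof.* See Appendix G.

An epoch consists of $1/q$ steps. At a fixed noise multiplier, it therefore reveals $O(P)$ nats about the entire dataset.

### C. From capacity to reconstruction

Let the adversary output $n$ guesses. We score each record against the guess closest to it.

**Corollary IV.4.** Consider any attack with $T$ steps.

1. Suppose that any fixed guess has error at most $\eta$ on any given record with probability at most $\kappa<1/n$. Then the expected fraction of records reconstructed within error $\eta$ is at most
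$$\frac{T\mathsf C/n+\log2}{\log(1/(n\kappa))}.$$
2. If the records lie in $\mathbb R^d$ and each has differential entropy $h$, the expected per-coordinate squared error, averaged over records, satisfies
$$\mathrm{MSE}\ge\frac1{2\pi e}\exp\Big(\frac2d\Big(h-\frac{T\mathsf C}n-\log n\Big)\Big).$$

**Proposition IV.5.** Fix $n,q,P,\sigma$ and $R<\mathsf C_0/n$. Partition the data domain into at most $e^{TR}$ cells. There is a randomised non-adaptive attack that recovers the set of occupied cells with probability tending to one as $T\to\infty$. This holds uniformly over datasets whose records lie in distinct cells.

*Proofs.* See Appendix H.

For example, let the records be $\mathcal N(0,I_d)$ and let $d,T\to\infty$ with $T/d\to\rho$. Take the cells of an optimal rate–distortion code, subdivided at a cost of $o(d)$ nats so that collisions are unlikely. The smallest MSE attainable with high probability then lies between $e^{-2\rho\mathsf C/n}$ and $e^{-2\rho\mathsf C_0/n}$. In the sharp regime of Theorem IV.1, it is
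$$\exp\big(-(2+o(1))\,\rho\,\mathsf L/n\big).$$

## V. Comparison to Informed-Adversary Bounds

The bound of [7], summed over the records, is $n\mathsf K$. The table compares it with the capacity under the asymptotic conditions of Section IV.

| Regime | Capacity per step | $n\mathsf K$ |
|---|---|---|
| $\sigma$ fixed, $B\ll P$ | $n\mathsf K$ | attained |
| $\sigma$ fixed, $B\gg P$ | order $qP$ | order $qB$ |
| $\sigma<\sigma_c$, $k_*=B$ | $\frac P2\log(1+\frac B{P\sigma^2})-B\ell$ | $B(\frac1{2\sigma^2}-\ell)$ |
| $\sigma<\sigma_c$, $k_*<B$ | $\frac P2(\log\frac{\sigma_c^2}{\sigma^2}-1+\frac{\sigma^2}{\sigma_c^2})$ | $B(\frac1{2\sigma^2}-\ell)$ |

The first row limits what the from-scratch assumption can offer. With a large model and conventional noise, an adversary who knows no records extracts information as fast as an informed one.

In the other rows the informed bound can be far too pessimistic. Take $q=0.01$, $B=512$, $P=10^6$ and $\sigma=10^{-3}$, a noise level comparable to those illustrated in [1]. Then $n\mathsf K\approx2.56\cdot10^8$, whereas (3) with $s=0.04$ gives $\mathsf C<3.4\cdot10^6$.

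## VI. Discussion & Conclusion

The formula separates the defences that DP-SGD combines. Noise and aggregation determine the logarithmic term, and secret sampling contributes the matching cost. Together they cap the leakage at a level set by the size of the model.

The results have limits:

- The guarantees are averages over independent records. They do not replace differential privacy for an individually targeted record.
- The error term in (1) decays slowly, so (3) is the bound to use for numerical calibration.
- The matching attack needs many steps and uses exhaustive decoding.
- We do not determine the leading order for $\sigma_c\le\sigma\ll1$, or the leading constant for fixed $\sigma$ and $B\gtrsim P$.

## Appendix: Proofs

Divide all outputs by $\sigma$ and put $\mu=1/\sigma$. We use the following conventions.

- A *family* is a random tuple $v=(v_1,\dots,v_n)$ with $\|v_j\|\le\mu$ and an arbitrary joint law.
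- We write $v_A=(v_j)_{j\in A}$ and $v(A)=\sum_{j\in A}v_j$.
- An *$s$-sample* contains each index independently with probability $s$. It is independent of everything else unless stated otherwise.
- The batch $b$ is a $q$-sample with indicators $b_j$, and $Y=v(b)+Z$.

For an $s$-sample $S$, define
$$\Psi_s(v)=I(v;Y\mid S,v_S)=h(Y\mid S,v_S)-h(Y\mid v).$$
This is non-increasing in $s$. Several samples whose union has rate at most $s$ can be drawn inside $S$ using independent randomness. Any density $Q$ computed from them and their vectors satisfies $h(Y\mid S,v_S)\le\mathbb E[-\log Q(Y)]$.

### A. Removing adaptivity

Feedback makes the records dependent given the past. The following lemma plays the role of a dependence-balance bound [14]. Its first step is a standard Shearer-type inequality.

**Lemma 1.** $\mathsf C\le(1-s)^{-1}\sup_v\Psi_s(v)$.

*Proof.* Let $\mathbf Y$ be the transcript. The records are independent, so conditioning on further records can only increase $I(X_j;\mathbf Y\mid\cdot)$. Hence
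$$I(X_S;\mathbf Y\mid S)\le\mathbb E\sum_{j\in S}I(X_j;\mathbf Y\mid X_{<j})=s\,I(X;\mathbf Y).$$
By the chain rule,
$$(1-s)I(X;\mathbf Y)\le\sum_t I(X;Y_t\mid S,X_S,Y_{<t}).$$
Given $Y_{<t}$, the vectors $v_j=\mu g_{t,j}(X_j)$ form a family independent of $S$, and $X_S$ determines $v_S$. Each term is therefore at most $\sup_v\Psi_s(v)$. ∎

*Proof of (3).* The vector $Y-(q/s)v(S)$ has expected squared norm at most $P+(q+q^2/s)n\mu^2$. Apply the Gaussian maximum-entropy bound, the inequality $h(Y\mid v)\ge h(Z)$, and Lemma 1. ∎

### B. A bound independent of the dataset size

We use the geometric Brascamp–Lieb inequality, combined with Fourier inversion as in Ball [15]. It states that if unit vectors $u_i$ and weights $a_i>0$ satisfy $\sum a_iu_iu_i^\top=I_P$, then for nonnegative integrable $f_i$,
$$\int\prod_i f_i(\langle\zeta,u_i\rangle)^{a_i}\,d\zeta\le\prod_i\Big(\int f_i\Big)^{a_i}.$$

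**Lemma 2.** If $q\le1/2$ and $s\ge2q-q^2$, then $\Psi_s(v)\le\frac P2\log(1+\mu^2)+cP$.

*Proof.* Put $\Sigma=(1+\mu^2)I+q\sum_jv_jv_j^\top$.

*Upper bound on $h(Y\mid S,v_S)$.* Draw independent $q$-samples $S',S''$ inside $S$. Predict $Y$ by $\mathcal N(v(S'),\hat\Sigma)$, where
$$\hat\Sigma=(1+\mu^2)I+\sum_{j\in S''}v_jv_j^\top .$$
Given $v$ and $S''$, the residual is centred with covariance $I+2q(1-q)\sum_jv_jv_j^\top$.

Let $x_j=v_j^\top\hat\Sigma_{-j}^{-1}v_j\le1$, where $\hat\Sigma_{-j}$ omits index $j$. By the Sherman–Morrison formula, $\sum_{j\in S''}x_j/(1+x_j)\le P$. Taking expectations gives $q\sum_j\mathbb Ex_j\le2P$. The quadratic form in the predictor thus has mean at most $5P$. Since $\log\det$ is concave,
$$h(Y\mid S,v_S)\le\tfrac12\mathbb E\log\det\Sigma+cP.$$

*Lower bound on $h(Y\mid v)$.* Fix $v$ and discard zero vectors. Let $a_j=q\,v_j^\top\Sigma^{-1}v_j$, so that $\sum a_j\le P$. Let $\tilde Z$ be an independent centred Gaussian with covariance $\mu^2I+\sum a_jv_jv_j^\top$. This matrix has trace at most $2P\mu^2$, so
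$$h(Y+\tilde Z)-h(Y)=I(\tilde Z;Y+\tilde Z)\le I(\tilde Z;Z+\tilde Z)\le\tfrac P2\log(1+2\mu^2).$$
The characteristic function of $Y+\tilde Z$ at $\xi$ has modulus at most
$$e^{-(1+\mu^2)\|\xi\|^2/2}\prod_j\exp\Big(-\frac q2\big(1-\cos\langle\xi,v_j\rangle\big)-\frac{a_j}2\langle\xi,v_j\rangle^2\Big).$$

Substitute $\xi=\Sigma^{-1/2}\zeta$ and put $\kappa_j=q/a_j$. Give weight $a_j$ to the unit vector $\sqrt{\kappa_j}\,\Sigma^{-1/2}v_j$. Weight the eigenvectors of $(1+\mu^2)\Sigma^{-1}$ by their eigenvalues. Together these vectors decompose the identity, and their weights sum to $P$.

In the Brascamp–Lieb inequality, the eigenvectors carry the function $e^{-x^2/2}$. The function for index $j$ has integral
$$\sqrt{\kappa_j}\int\exp\Big(-\frac{\kappa_j}2(1-\cos t)-\frac{t^2}2\Big)dt\le c.$$
To see this, use $1-\cos t\ge2(t-2\pi i)^2/\pi^2$ on each interval $|t-2\pi i|\le\pi$, and sum over $i\in\mathbb Z$.

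The density of $Y+\tilde Z$ is therefore at most $c^P(\det\Sigma)^{-1/2}$. Hence $h(Y+\tilde Z)\ge\frac12\log\det\Sigma-cP$, and the three entropy bounds combine to give the claim. ∎

Lemmas 1 and 2 prove (4).

We also need a consequence about single records. For a random vector $N$ with positive density $p$, define
$$\Delta(N,x)=\int\big(\sqrt{p(y-x)}-\sqrt{p(y)}\big)^2dy,$$
$$\delta(N,x)=\Pr\big[p(N)>q^{-1/4}p(N+x)\big].$$
Both measure how visible the shift $x$ is against the background $N$.

**Lemma 3.** Fix $v$ and let $Y_{-j}=Y-b_jv_j$. For $q\le1/4$,
$$q\sum_j\Delta(Y_{-j},v_j)\le cP\log(e+\mu^2).$$
For $q\le q_0$, the same bound holds for $q\ell\sum_j\delta(Y_{-j},v_j)$.

*Proof.* Take independent records $X_j\sim\mathrm{Bernoulli}(2q)$ with gradients $X_jv_j$, and sample them at rate $1/2$. The output has the law of $Y$. By independence and (4),
$$\sum_jI(X_j;Y)\le I(X;Y)\le cP\log(e+\mu^2).$$
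Let $p$ be the density of $Y_{-j}$, and put
$$\rho=\frac{p(\cdot-v_j)}p,\qquad \alpha=\frac{1+\rho}2,\qquad \alpha'=1-q+q\rho.$$
Keeping only the term $X_j=1$ gives $I(X_j;Y)\ge2q\int p\,\phi$, where $\phi=\alpha\log(\alpha/\alpha')-\alpha+\alpha'$. Now
$$\phi\ge\frac{(\alpha-\alpha')^2}{2\max(\alpha,\alpha')}\ge\frac{(\sqrt\rho-1)^2}{32},$$
which proves the first claim. If $\rho>q^{-1/4}$, then $\alpha/\alpha'\ge q^{-1/4}/4$, so $\phi\ge c\rho\ell$ for small $q$. Since $\delta=\int_{\rho>q^{-1/4}}p\rho$, the second claim follows. ∎

### C. The matching cost

**Lemma 4.** Let $q\le q_0$ and $s\ge1/\ell$. Put $\beta=q\,\mathbb E\#\{j:v_j\ne0\}$. Then
$$\Psi_s(v)\le(1+c\ell^{-1/3})\mathsf L+c\beta\ell^{2/3}.$$

The proof describes $Y$ through a second batch drawn from the posterior, a form of bits-back coding [16]. Records outside the true batch are available to the predictor. Each record common to both batches must be treated as noise, but saves about $\ell$ nats of description.

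*Proof.* Fix $v$, discard its zero entries, and let $B_0$ be $q$ times the number that remain. The predictor can likewise discard the zero entries of its sample.

Put $r=s/2$ and $\omega=\ell^{2/3}$. Inside $S$, draw an $r$-sample $U$ and an independent $\omega q$-sample $J$. Let $\Pi=U\cup b$. Given $\Pi$, the batch contains each element of $\Pi$ independently with probability
$$p=\frac q{q+r-qr}\le\frac qr.$$
For a constant $\tau\ge1$ chosen below, define
$$M=\Big(I+\mu^{-2}\sum_{j\in J}v_jv_j^\top\Big)^{-1},$$
$$Q=\sum_{A\subseteq U}p^{|A|}(1-p)^{|U\setminus A|}\,\mathcal N\big(v(A),\tau M^{-1}\big).$$

*Step 1: a second batch.* Draw $b'$ from the law of $b$ given $(Y,\Pi)$, conditionally independently of $(b,U,J)$. Then $Z'=Y-v(b')$ is standard Gaussian and independent of $(b',J)$. Put
$$K=b\cap b',\qquad A=b'\setminus b\subseteq U,\qquad k=\mathbb E|K|.$$
Thus $Y-v(A)=v(K)+Z'$.

Let $\varphi$ be the density of $\mathcal N(0,\tau M^{-1})$. Apply Jensen's inequality to the sum defining $Q$, using the conditional law of $A$ as weights. Since $\mathbb E|U|\log\frac1{1-p}\le2B_0$,
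$$\begin{aligned}\mathbb E[-\log Q(Y)]\le{}&(B_0-k)\log\tfrac1p+2B_0\\&+\mathbb E[-\log\varphi(v(K)+Z')]-H(A\mid Y,U,b,J).\end{aligned}$$
The batch $b'$ is determined by $A$ and the subset $K$ of $b$. Hence
$$H(b\mid Y,\Pi)=H(b'\mid Y,U,b,J)\le H(A\mid Y,U,b,J)+B_0\log2.$$
Also,
$$h(Y)\ge h(Y\mid\Pi)\ge h(Z)+B_0\log\tfrac1p-H(b\mid Y,\Pi).$$
Combining these three bounds gives
$$\mathbb E[-\log Q(Y)]-h(Y)\le\mathbb E[-\log\varphi(v(K)+Z')]-h(Z)-k\log\tfrac1p+3B_0.\tag{6}$$

*Step 2: the common records are nearly orthogonal.* The set $K$ depends on $Y$, so we control all subsets of $b$ at once. Put $y_j=M^{1/2}v_j/\mu$ and
$$\Xi=\max_{K'\subseteq b}\ \sum_{i\ne j\in K'}\langle y_i,y_j\rangle.$$
We claim that
$$\mathbb E\,\Xi\le cB_0/\sqrt\omega.\tag{7}$$
The argument follows the approach to cut norms of random submatrices in [18].

We use symmetrisation and contraction [17, Lemma 6.3 and Theorem 4.12]. For fixed vectors $x_j$, a bounded set $\mathcal Z$, an $\alpha$-sample $G$ and independent random signs $\varepsilon_j$, they give, in both $L^1$ and $L^2$,
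$$\Big\|\sup_{z\in\mathcal Z}\Big|\sum_j(1_{j\in G}-\alpha)|\langle z,x_j\rangle|\Big|\Big\|\le4\Big\|\sup_{z\in\mathcal Z}\Big|\Big\langle z,\sum_{j\in G}\varepsilon_jx_j\Big\rangle\Big|\Big\|.\tag{8}$$

Let $\theta=\sup_{\|z\|\le1}q\sum_j|\langle z,y_j\rangle|$. Since $\sum_{j\in J}y_jy_j^\top=I-M$, we have $\sum_{j\in J}|\langle z,y_j\rangle|\le\sqrt{|J|}$ for $\|z\|\le1$. Apply (8) with $G=J$, $x_j=v_j/\mu$ and $\mathcal Z$ the unit ball, which contains $M^{1/2}z$. This yields
$$\|\theta\|_{L^2}\le5\sqrt{B_0/\omega}.$$

Now condition on $J$. Split the indices uniformly at random into two parts. An ordered pair goes from the first part to the second with probability $1/4$, and the two parts of the batch are independent. So, for an independent copy $\tilde b$ of $b$,
$$\mathbb E\,\Xi\le4\,\mathbb E\max_{K'\subseteq b}\sum_{j\in\tilde b}|\langle y(K'),y_j\rangle|.$$
Apply (8) with $G=\tilde b$ and $\mathcal Z=\{y(K'):K'\subseteq b\}$. With $\xi=\sum_{j\in\tilde b}\varepsilon_jy_j$, the last expectation is at most
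$$\theta\,\mathbb E\max_{K'\subseteq b}\|y(K')\|+4\,\mathbb E\sum_{i\in b}|\langle y_i,\xi\rangle|.$$
The first term is at most $\theta(\theta+4\sqrt{B_0})$, by (8) with $G=b$. The second is at most $4\theta\,\mathbb E\|\xi\|\le4\theta\sqrt{B_0}$. Averaging over $J$ proves (7).

*Step 3: optimisation.* We have $-\log\det M\le|J|$ and
$$\mathbb E\langle Mv(K),Z'\rangle\le\mathbb E\sum_{j\in b'}|\langle Mv_j,Z'\rangle|\le B_0\mu.$$
Together with (7), this gives
$$\mathbb E\|M^{1/2}(v(K)+Z')\|^2\le P+k\mu^2+cB_0\mu^2/\sqrt\omega+2B_0\mu.$$
Insert these bounds into (6). Use $\log(1/p)\ge\ell-\log(2\ell)$ and $2\mu\le\mu^2/\sqrt\omega+\sqrt\omega$, and average over $v$. For some $\bar k\in[0,\beta]$,
$$\Psi_s(v)\le\underbrace{\frac P2\Big(\log\tau+\frac1\tau-1\Big)+\bar k\Big(\frac{\mu^2}{2\tau}-\ell\Big)}_{\Phi(\bar k)}+c\beta\Big(\frac{\mu^2}{\tau\sqrt\omega}+\omega\Big).$$

Let $k_0$ maximise $F$ on $[0,\beta]$, and take $\tau=1+k_0\mu^2/P$. For every $x\in[0,\beta]$,
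$$\Phi(x)=F(k_0)+(x-k_0)F'(k_0)\le\mathsf L.$$
The first term of $\Phi$ is nonnegative, so the choice $x=\beta$ also gives $\beta\mu^2/(2\tau)\le\mathsf L+\beta\ell$. The lemma follows since $\omega=\ell^{2/3}$. ∎

### D. A record hidden by the background

The error in Lemma 4 is too large when the batch is large. The next lemma shows that a record adds little information if a known background hides it.

**Lemma 5.** Let $(u,V)$ be bounded random vectors with $\|u\|\le\mu$. Let $N$, $Z'\sim\mathcal N(0,wI)$ and $b_0\sim\mathrm{Bernoulli}(q)$ be independent of each other and of $(u,V)$, where $N$ has a positive density. Put $W'=V+N$ and $W=W'+Z'$.

Let $2\le\Gamma\le q^{-1/2}$. Suppose that for each $x$ there is an event $\Omega_x$ of probability $\delta(x)$, depending only on the randomness that generates $N$, such that
$$\Pr[N+x\in\cdot\,,\ \Omega_x^c]\le\Gamma\Pr[N\in\cdot\,].$$
Then
$$I(u;W+b_0u)-I(u;W)\le3q\Gamma^2I(u;W')+cq\,\mathbb E\Big[\frac{\Delta(N,u)}\Gamma+\Big(1+\frac{\mu^2}w\Big)\sqrt{\delta(u)}\Big].$$

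*Proof.* Put $\lambda=\Gamma^{-2}$. Write $b_0$ as a product of independent Bernoulli variables with means $q/\lambda$ and $\lambda$, and call the second one $b_1$. Revealing the first factor shows that the left side is at most $(q/\lambda)I(u;W+b_1u)$.

Let $p,p'$ be the densities of $W,W'$, and let $p_u,p'_u$ be their densities given $u$. Fix $u$ and write $\delta=\delta(u)$. Split the density of $W+u$ as $g+g_1$, according to $\Omega_u^c$ and $\Omega_u$. Then $g\le\Gamma p_u$ and $\int g_1=\delta$.

Put $a=(1-\lambda)p_u+\lambda g$, so that $W+b_1u$ has conditional density $a+\lambda g_1$. The log-sum inequality, applied with $p=(1-\lambda\delta)p+\lambda\delta p$, gives
$$D(a+\lambda g_1\|p)\le\int\Big(a\log\frac ap-a+p\Big)+\lambda\int g_1\log\frac{g_1}{\delta p}.\tag{9}$$

*First integral.* Write $a=(1+x)p_u$, where $|x|\le1/2$. Put $z=\log(p_u/p)$ and $\psi(z)=z-1+e^{-z}\ge0$. Note that $\int p_u\psi(z)=D(p_u\|p)$. The integrand equals
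$$p_u\big[(1+x)\log(1+x)-x+\psi(z)+xz\big].$$
Young's inequality gives $xz\le\psi(z)+x+(1-x)\log(1-x)$. The integrand is thus at most $p_u(2\psi(z)+2x^2)$. By the triangle and data-processing inequalities for Hellinger distance,
$$\int p_ux^2\le4\lambda^2\Gamma\int(\sqrt g-\sqrt{p_u})^2\le8\lambda^2\Gamma\big(\Delta(N,u)+\delta\big).$$

*Second integral.* We have $g_1=g'*\mathcal N(u,wI)$, where $g'\le p'_u$ is the density of $W'$ restricted to $\Omega_u$. Also $p=p'*\mathcal N(0,wI)$. Data processing and the inequality $z\le1+\psi(z)$ give
$$\int g_1\log\frac{g_1}{\delta p}\le\frac{\delta\mu^2}{2w}+\int g'\log\frac{p'_u}{\delta p'}\le\frac{\delta\mu^2}{2w}+\delta\log\frac e\delta+D(p'_u\|p').$$

The average of (9) over $u$ bounds $I(u;W+b_1u)$. Multiply by $q/\lambda$, and use $I(u;W)\le I(u;W')$ and $\delta\log(e/\delta)\le c\sqrt\delta$. ∎

### E. Proof of the upper bound (1)

Put $\Lambda=\ell^{1/12}$.

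**Case 1: $B\le P/\ell$.** Apply Lemmas 1 and 4 with $s=1/\ell$ and $\beta\le B=B_*$.

**Case 2: $B>P/\ell$ and $\log(1+\mu^2)>\Lambda$.** Here
$$\mathsf L\ge F(P/\ell)\ge\tfrac P2\big(\log(1+\mu^2)-\log\ell-2\big)\ge cP\Lambda.$$
By (4), $\mathsf C\le(1-q)^{-2}(\mathsf L+cP\log\ell)\le(1+c\ell^{-1/13})\mathsf L$.

**Case 3: $B>P/\ell$ and $\log(1+\mu^2)\le\Lambda$.** Now $B_*\ell=P$. Fix a family $v$, and put $s=1/\Lambda$ and $m=\lceil6\Lambda\rceil$.

*Step 1: few records are exposed.* Label the indices independently to obtain disjoint sets $S_1,\dots,S_{2m}$, each an $s/(2m)$-sample. Using independent standard Gaussians, define the backgrounds
$$N_i=v(b\cap S_i)+\sqrt{s/(4m)}\,Z_i .$$
With $v$ and the labels held fixed, put $\Delta_{ij}=\Delta(N_i,v_j)$ and $\delta_{ij}=\delta(N_i,v_j)$ for $j\notin S_i$.

For an $\alpha$-sample $A$ and any nonnegative function $f$,
$$\mathbb E\sum_{j\notin A}f(A,j)=\frac{1-\alpha}\alpha\,\mathbb E\sum_{j\in A}f(A\setminus\{j\},j).$$
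Apply Lemma 3 to $v_{S_i}$ after rescaling the noise. Since $\log(e+4m\mu^2/s)\le c\Lambda$,
$$q\,\mathbb E\sum_{j\notin S_i}(\Delta_{ij}+\ell\,\delta_{ij})\le c\,\frac ms\,P\Lambda\le cP\ell^{1/4}.\tag{10}$$

For $j\notin\bigcup_iS_i$, let $\bar\delta_j$ be the mean of $\delta_{ij}$ over $i\le2m$. Call $j$ *exposed* if $\bar\delta_j>1/4$, and *hidden* otherwise. Define
$$v^0_j=v_j1_{\{j\text{ exposed}\}},\qquad u_j=v_j1_{\{j\text{ hidden}\}}.$$
By (10),
$$q\,\mathbb E\#\{j:v_j^0\ne0\}\le cP\ell^{-3/4}.\tag{11}$$

*Step 2: splitting the output.* Give each index an independent uniform time $t_j\in[0,1]$. With further independent Gaussians, we can realise $Y$ as $Y^0+Y^1+Y^2$, where
$$Y^0=v^0(b)+\sqrt{1-s}\,Z_0,$$
$$Y^1=\sum_{i\le m}N_i+\sum_{t_j<1/2}b_ju_j+\sqrt{s/4}\,Z'.$$
The vector $Y^2$ is defined in the same way from $i>m$ and $t_j\ge1/2$.

Let $S$ be a further $s'$-sample, where $s'\in[s,2s]$. Let $\mathcal S$ consist of all labels and times, the set $S$, and the vectors indexed by $S\cup\bigcup_iS_i$. It reveals a sample of rate at most $3s$. Whether $j$ is exposed is determined by $\mathcal S$ and $v_j$. The three outputs are independent given $(v,\mathcal S)$, so
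$$\Psi_{3s}(v)\le\sum_{a=0}^2I(v;Y^a\mid\mathcal S).\tag{12}$$

The set $S$ is independent of $v^0$, and $\mathcal S$ determines $v^0_S$. Lemma 4 therefore applies to $Y^0$. Reducing the noise variance to $1-s$ increases $\mathsf L$ by at most $sP$. With (11), we obtain
$$I(v;Y^0\mid\mathcal S)\le(1+c\ell^{-1/3})\mathsf L+cP\ell^{-1/12}.\tag{13}$$

*Step 3: adding the hidden records one at a time.* Put $N=\sum_{i\le m}N_i$ and
$$W'_t=N+\sum_{t_j<t}b_ju_j,\qquad W_t=W'_t+\sqrt{s/4}\,Z'.$$
Condition on $\mathcal S$. Adding record $j$ changes $W=W_{t_j}$ to $W^+=W+b_ju_j$. Since $b_j$ is independent of $(u,W)$,
$$\begin{aligned}h(W^+\mid u)-h(W\mid u)&=I(b_j;W^+\mid u)\\&\ge I(b_j;W^+\mid u_j)=h(W^+\mid u_j)-h(W\mid u_j).\end{aligned}$$
It follows that $I(u;W^+)-I(u;W)\le I(u_j;W^+)-I(u_j;W)$. The initial vector $W_0$ is independent of $u$ given $\mathcal S$, so
$$I(v;Y^1\mid\mathcal S)\le\mathbb E\sum_{t_j<1/2}\big[I(u_j;W_{t_j}+b_ju_j)-I(u_j;W_{t_j})\big].\tag{14}$$
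The informations on the right are evaluated at the realised value of $\mathcal S$.

We apply Lemma 5 to each term, with $w=s/4$. Let $p_i$ be the density of $N_i$, and put
$$\Omega_x=\bigcap_{i\le m}\{p_i(N_i)>q^{-1/4}p_i(N_i+x)\}.$$
On the complement of the $i$-th event, the law of $N_i+x$ is at most $q^{-1/4}$ times that of $N_i$. Convolving with the other backgrounds and summing over $i$ verifies the hypothesis with $\Gamma=mq^{-1/4}$.

The backgrounds are independent. For hidden $j$, the AM–GM inequality gives $\delta(u_j)\le(2\bar\delta_j)^m$. Since $2\bar\delta_j\le1/2$ and $1+\mu^2\le e^\Lambda$, our choice of $m$ yields
$$(1+\mu^2/w)\sqrt{\delta(u_j)}\le c\,\bar\delta_j .$$
Also $\Delta(N,u_j)\le\Delta_{1j}$. Both quantities vanish when $u_j=0$. Thus (10), (14) and Lemma 5 give
$$I(v;Y^1\mid\mathcal S)\le3m^2\sqrt q\;\mathcal D+cP\ell^{-3/4},\tag{15}$$
where $\mathcal D=\mathbb E\sum_{t_j<1/2}I(u_j;W'_{t_j})$, with the same convention as in (14).

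*Step 4: the remaining dependence.* We use a pinning argument, as in [19]. On the event $t_j\ge t$, the vector $W'_t$ omits record $j$ and does not otherwise depend on $t_j$. For $t\le1/2$ this event has probability at least $1/2$. Hence
$$\mathcal D\le2\int_0^{1/2}\sum_jI(v_j;W'_t\mid\mathcal S)\,dt .$$
Differentiating with respect to the inclusion probability of $S$ gives
$$-\frac{\partial}{\partial s'}h(W'_t\mid\mathcal S)=\frac1{1-s'}\sum_jI(v_j;W'_t\mid\mathcal S).$$
The total decrease of this entropy over $s'\in[s,2s]$ is at most $I(v;W'_t\mid\mathcal S)$ evaluated at $s'=s$.

Removing the non-Gaussian part of $N$ can only increase the latter information. Lemma 2, applied to the family $(u_j1_{\{t_j<t\}})_j$ with noise variance $s/4$, then bounds it by $cP\Lambda$. So the average of $\mathcal D$ over $s'\in[s,2s]$ is at most $cP\Lambda/s$.

The same argument applies to $Y^2$. For some $s'$, (15) therefore bounds the contributions of both $Y^1$ and $Y^2$ by $cP\ell^{-3/4}$. Combining this with (12), (13) and Lemma 1 gives
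$$\mathsf C\le\mathsf L+c\ell^{-1/12}(\mathsf L+P).\qquad∎$$

### F. Proof of the lower bound (2)

Write $k=k_*$, and note that $k\le B_*$.

If $k<\sqrt{B_*}$, then for large $B_*$ the formula for $k_*$ gives $\mu^2<4\ell$. Hence $\mathsf L\le k\ell=o(B_*\ell)$, and (2) is trivial.

Otherwise, make each record active independently with probability $k/B$. Let $v_j$ be uniform on the ball of radius $\mu$ if $j$ is active, and zero if not. By Stirling's formula, this uniform law has entropy power $c_P\mu^2/P$, where $c_P\le1$ and $c_P\to1$.

The number $m$ of sampled active records is $\mathrm{Binomial}(n,k/n)$. Given the active set, their identities have entropy at most $k(\ell+1)$. Put $f(x)=\frac P2\log(1+x\mu^2/P)$. Reveal these identities and apply the entropy power inequality to obtain
$$\mathsf C_0\ge\mathbb Ef(c_Pm)-k(\ell+1).$$
Since $f$ is increasing and concave with $f(0)=0$,
$$\mathbb Ef(c_Pm)\ge c_Pf(k)\,\mathbb E\min\{m/k,1\}\ge c_P(1-k^{-1/2})f(k).$$
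As $f(k)=\mathsf L+k\ell$ and $P\ge B_*\ell\to\infty$, this proves (2).

Finally, let $\sigma\le(1-\epsilon)\sigma_c$. Evaluating $F$ at a small constant multiple of $B_*$ shows that $\mathsf L\ge c_\epsilon B_*\ell$. The additive errors in (1) and (2) are then $o(\mathsf L)$. ∎

### G. Proof of Theorem IV.3

*Upper bounds.* For fixed $v$, let $p_j$ be the density of $Y_{-j}$ and let $p_j^+=p_j(\cdot-v_j)$. Independence of the records and the chain rule give
$$I(X;\mathbf Y)\le\sum_jI(X_j;\mathbf Y\mid X_{-j})\le T\sup_v\sum_jD\big((1-q)p_j+qp_j^+\,\big\|\,p_j\big).$$
By data processing, each divergence is at most $\mathsf K$, as in [7]. It is also at most $q^2\chi^2(p_j^+\|p_j)$.

Write $p_j=p*\varphi$, where $\varphi$ is the density of $\mathcal N(0,I/2)$. Let $p^+=p(\cdot-v_j)$ and $\Delta_j=\int(\sqrt{p^+}-\sqrt p)^2$. Split $p^+=g+g'(\cdot-v_j)$ with $g=\min\{p^+,4p\}$. Then
$$\int\frac{(g-p)^2}p\le9\Delta_j,\qquad 0\le g'\le p,\qquad\int g'\le4\Delta_j.$$
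By Cauchy–Schwarz,
$$\int\frac{((g-p)*\varphi)^2}{p*\varphi}\le9\Delta_j,$$
$$\int\frac{(g'*\varphi(\cdot-v_j))^2}{p*\varphi}\le\int\frac{g'^2}p\int\frac{\varphi(\cdot-v_j)^2}\varphi\le4e^{2\mu^2}\Delta_j.$$
Thus $\chi^2(p_j^+\|p_j)\le ce^{2\mu^2}\Delta_j$. Lemma 3 at noise variance $1/2$ gives $q\sum_j\Delta_j\le cP\log(e+2\mu^2)$. This proves the upper bound in (5).

*Lower bound.* Let $v_j=\varepsilon_j\mu e_{J_j}$, with an independent uniform sign and coordinate. Given $J_j$, that coordinate of $Y$ has covariance $q\mu$ with $\varepsilon_j$ and variance at most $1+\mu^2(q+B/P)$. Pinsker's inequality and Cauchy–Schwarz give
$$I(v_j;Y)\ge\tfrac12\mathbb E\big(\mathbb E[\varepsilon_j\mid Y,J_j]\big)^2\ge\frac{q^2\mu^2}{2(1+\mu^2(q+B/P))}.$$
Summing over the independent records completes (5). The order statement follows because $\mathsf K\le q^2(e^{\mu^2}-1)$.

*The limit $B/P\to0$.* Let $v_j=\mu e_{J_j}$. Let $p$ be the density of $\mu\,\mathrm{Binomial}(n-1,q/P)+\mathcal N(0,1)$, and put $p^+=p(\cdot-\mu)$. Compare coordinate $J_j$ of $Y$ with an independently chosen coordinate. Data processing gives $I(v_j;Y)\ge D(a\|a')$, where
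$$a=p+q(p^+-p),\qquad a'=p+\frac qP(p^+-p).$$
By Taylor's formula,
$$\frac{D(a\|a')}{q^2}=\Big(1-\frac1P\Big)^2\int\!\!\int_0^1\frac{(1-t)(p^+-p)^2}{(1-t)a'+ta}\,dt\,dy.$$
Here $p$ converges pointwise to the standard normal density.

Pass to a subsequence on which $q$ converges. The integrand then has the same limit as the corresponding integrand for $\mathsf K/q^2$, and the latter is dominated by the Gaussian $\chi^2$ integrand. Fatou's lemma and dominated convergence give $I(v_j;Y)\ge(1-o(1))\mathsf K$. Sum over $j$. ∎

### H. Proofs of the reconstruction results

*Corollary IV.4.* Independence gives $\sum_jI(X_j;\mathbf Y)\le T\mathsf C$. Let $\gamma_j$ be the probability that record $j$ is reconstructed. A list independent of $X_j$ would succeed with probability at most $n\kappa$. Data processing for this event yields
$$I(X_j;\mathbf Y)\ge\gamma_j\log\frac1{n\kappa}-\log2.$$
Averaging over $j$ proves part 1.

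The closest guess $\hat X_j$ is determined by $\mathbf Y$ and one index in $\{1,\dots,n\}$. Hence $I(X_j;\hat X_j)\le I(X_j;\mathbf Y)+\log n$. The Gaussian maximum-entropy bound gives
$$I(X_j;\hat X_j)\ge h-\frac d2\log(2\pi e\,\mathrm{MSE}_j).$$
Jensen's inequality proves part 2. ∎

*Proposition IV.5.* This is the standard multiple-access random-coding argument with a common codebook [20]. Choose a gradient law $\nu$ and a rate $R'$ with $R<R'<I(v;Y)/n$, where $v\sim\nu^{\otimes n}$. Assign each cell an independent draw from $\nu$ at each step.

For a set $\mathcal A$ of $n$ cells and a nonempty $A\subseteq\mathcal A$, put
$$\iota_A=\sum_t\log\frac{p(Y_t\mid v_{t,\mathcal A})}{p(Y_t\mid v_{t,\mathcal A\setminus A})}.$$
The denominator integrates the missing gradients against $\nu$. Accept $\mathcal A$ if $\iota_A\ge|A|TR'$ for every such $A$.

Symmetry and independence give $I(v_A;Y\mid v_{A^c})\ge|A|\,I(v;Y)/n$. By the law of large numbers, the true set is accepted with probability tending to one.

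For a false set, let $A$ consist of its unoccupied cells. Their gradients are independent of the outputs and of the other gradients, so $\mathbb Ee^{\iota_A}=1$. Markov's inequality and a union bound show that some false set is accepted with probability at most
$$\sum_{a=1}^n\binom na e^{-aT(R'-R)},$$
which tends to zero. ∎
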